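# Sharp Model-Free Optimality Guarantees for Brightness-Shifted Video Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before segmenting a video by nonnegative rank-1 robust principal component analysis, Anderson and Sojoudi add a large constant to every pixel. We determine what this shift guarantees for an arbitrary video, with no rank, sparsity, or noise assumption. If $\rho$ is the ratio of white to black after the shift, then every nonzero stationary point has cost at most $\rho^2$ times the global minimum. This factor is best possible, even for strict local minima. No shift makes the problem exactly tractable, since it is NP-hard for videos with any two prescribed positive gray levels. In contrast, for the $\ell_p$ loss with $p>1$, a shift independent of the video's dimensions leaves exactly one nonzero stationary point. For pixel values in $[0,255]$, we show that the critical shift is $(255+o(1))/(p-1)$ as $p\downarrow1$ and exactly $255/(\sqrt p-1)$ for $p>2$.

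## I. Introduction

Separating moving objects from a fixed scene is a basic step in video analysis. Robust principal component analysis does this by splitting the video into low-rank and sparse parts [1]. For large videos it is attractive to fit a nonnegative rank-1 background directly, by local search on the $\ell_1$ error. The resulting problem is nonconvex, so the quality of its local solutions needs justification.

Existing justifications assume a model for the data. Josz et al. [2] and Josz and Lai [3] study the $\ell_1$ landscape when the data has rank one. Fattahi and Sojoudi [4] treat positive rank-1 matrices with sparse corruptions. Recent work of Gong, Lai, and Ma [5] establishes local optimality of the ground truth in higher rank, under incoherence and random corruptions. Anderson and Sojoudi [6] translate the conditions of [4] into bounds on the size and speed of moving objects. To control a condition number, they shift the pixel range from $[0,255]$ to $[5000,5255]$. Their guarantee requires more than $48/49$ of every frame to equal a static background exactly, which a single gray level of sensor noise can prevent.

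Without a model, rank-1 $\ell_1$ approximation is NP-hard. Gillis and Vavasis [7] proved this for $\pm1$ matrices, and Seraghiti et al. [8] recently proved it for $0/1$ matrices with nonnegative factors. Neither result covers shifted data. Sketching gives approximation algorithms [9], and sketching with enumeration gives an approximation scheme [10]. These results concern specially designed algorithms and do not bound the cost of the points at which local search stops.

In this work, we show that the shift of [6] provides a guarantee by itself, and we find the exact guarantee. For their shift, every local minimum of every video is within $10.47\%$ of optimal. We then show that no shift removes either the spurious minima or the NP-hardness, and that both obstructions to a unique solution disappear under an $\ell_p$ loss with $p>1$ and a sufficient shift. To our knowledge, no sharp bound on the cost of all local minima was previously known for this problem. The closest precedent for our $\ell_p$ results is the work of Gautier, Hein, and Tudisco [11]. They use Birkhoff's contraction ratio [12] to prove uniqueness of critical points in a different problem, the computation of operator norms of nonnegative matrices.

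Section II formulates the question, and Section III confines the stationary points to a neighborhood of the data. Section IV gives the sharp guarantee and the hardness result. Section V treats the $\ell_p$ loss. A worked example and conclusions appear in Sections VI and VII.

## II. Problem Statement

A video with $m$ pixels and $n$ frames is a matrix $X\in[a,b]^{m\times n}$, where $0<a<b$. We call $\rho=b/a$ the *contrast*. Adding $\Delta>0$ to pixel values in $[0,255]$ gives $\rho=1+255/\Delta$. A finer parameter is Birkhoff's cross-ratio [12],
$$
\Theta=\max_{i,j,k,l}\frac{X_{ij}X_{kl}}{X_{il}X_{kj}}\in[1,\rho^2].
$$
Logarithms, quotients, and inequalities of matrices are taken entrywise, as is the norm $\|\cdot\|_1$. A matrix $z$ is *additive* if $z_{ij}=\xi_i-\eta_j$ for some vectors $\xi,\eta$. A positive matrix has rank one exactly when its logarithm is additive.

For $p\ge1$, let $f_p(M)=\sum_{i,j}|M_{ij}-X_{ij}|^p$. Given $\lambda>0$, consider
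$$
\begin{array}{rl}
\text{minimize} & f_p(uv^\top)+\lambda\,|u^\top u-v^\top v|\\
\text{subject to} & u\in\mathbb R^m_+,\ v\in\mathbb R^n_+ .
\end{array}\tag{1}
$$
The case $p=1$ is the problem of [6]. Rescaling the factors removes the second term. The optimal value $f_p^*$ is therefore the minimum of $f_p$ over the closed set of nonnegative matrices of rank at most one, and it is attained.

A feasible point is *stationary* if no feasible direction has a negative directional derivative. The origin is stationary, but it is never a local minimum because $X>0$. If $(u,v)\ne0$ is stationary, we call $uv^\top$ a *stationary background*. Every local minimum gives one. If there is only one stationary background, then the landscape is benign in the sense of [6]: the global minimum is unique and there are no other local minima.

**Example 1.** Suppose that two pixels have values $(1,2)$ in one frame and $(2,4)$ in the next, because the illumination has doubled. This video has rank one and no foreground. After the shift,
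$$
\det\begin{bmatrix}\Delta+1&\Delta+2\\ \Delta+2&\Delta+4\end{bmatrix}=\Delta\ne0 .
$$
Thus the shift itself can destroy an exact model, even without noise.

This leads to our question: *If nothing is known about a video except its shifted pixel range, how far from optimal can a stationary background be, and when must it be unique?*

## III. Localization of Stationary Points

Let $\psi(t)=\operatorname{sign}(t)|t|^{p-1}$ for $t\neq0$. We set $\psi(0)=0$ if $p>1$ and $\psi(0)=[-1,1]$ if $p=1$.

**Proposition 1 (Balance).** *A feasible point $(u,v)\ne0$ is stationary if and only if $u,v>0$, $\|u\|_2=\|v\|_2$, and some matrix $\sigma$ satisfies*
$$
\sigma_{ij}\in\psi(u_iv_j-X_{ij}),\qquad \sigma v=0,\qquad \sigma^\top u=0 .\tag{2}
$$

*Proof.* The directional derivative of the objective is the support function of the compact convex set of vectors
$$
(p\sigma v+2\lambda su,\ \ p\sigma^\top u-2\lambda sv),
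$$
where $\sigma_{ij}\in\psi(u_iv_j-X_{ij})$ and $s$ is a subgradient of $|\cdot|$ at $u^\top u-v^\top v$. By the minimax theorem, $(u,v)$ is stationary exactly when one such vector is nonnegative and vanishes on the support of $(u,v)$. This proves sufficiency.

Conversely, the inner product of that vector with $(u,-v)$ gives $s(\|u\|_2^2+\|v\|_2^2)=0$. Hence $s=0$ and $\|u\|_2=\|v\|_2>0$. If $u_i=0$, then row $i$ of $\sigma$ is negative, so $(\sigma v)_i<0$, a contradiction. Thus $u>0$, likewise $v>0$, and (2) follows. ∎

With $M=uv^\top$, condition (2) implies
$$
\sum_{i,j}\sigma_{ij}M_{ij}z_{ij}=0\quad\text{for every additive }z.\tag{3}
$$

**Proposition 2 (Localization).** *For every $p\ge1$, each stationary background satisfies $X/\Theta\le M\le\Theta X$.*

*Proof.* First let $p=1$, and put $R=\log(M/X)$. For all indices,
$$
|R_{ij}+R_{kl}-R_{il}-R_{kj}|\le\log\Theta .
$$
Suppose that $R_{ij}<-\log\Theta$, and let $K=\{k:R_{kj}\ge0\}$, so that $i\notin K$. Column $j$ of $\sigma$ equals $-1$ outside $K$. By (2), $K$ therefore carries at least half of the total weight of $u$.

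By (2) again, there is a column $l$ with $\sigma_{il}>-1$, and hence $R_{il}\ge0$. For each $k\in K$,
$$
R_{kl}\ge R_{il}+R_{kj}-R_{ij}-\log\Theta>0,
$$
so $\sigma_{kl}=1$. Together with $\sigma_{il}>-1$, this gives $(\sigma^\top u)_l>0$, contradicting (2). The upper bound follows by replacing $(R,\sigma)$ with $(-R,-\sigma)$.

Now let $p>1$. For $v>0$, let $U(v)$ be the unique minimizer of $f_p(uv^\top)$ over $u$. Its $i$th entry is the positive root $t$ of $\sum_jv_j\psi(tv_j-X_{ij})=0$. As a function of row $i$ of $X$, this root is nondecreasing and homogeneous of degree one. Therefore
$$
\min_l\frac{X_{il}}{X_{kl}}\le\frac{U(v)_i}{U(v)_k}\le\max_l\frac{X_{il}}{X_{kl}} .\tag{4}
$$
At a stationary point, $u=U(v)$, and every column $j$ contains an entry with $M_{kj}\ge X_{kj}$. Thus
$$
M_{ij}=\frac{u_i}{u_k}M_{kj}\ge X_{kj}\min_l\frac{X_{il}}{X_{kl}}\ge \frac{X_{ij}}{\Theta}.
$$
An entry with $M_{kj}\le X_{kj}$ gives the upper bound in the same way. ∎

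These bounds apply to global minimizers as well, which allows us to compare any stationary background with an optimal one.

## IV. Conditions for Near-Optimality

Throughout this section, $p=1$, $f=f_1$, and $f^*=f_1^*$.

### A. The Sharp Optimality Gap

**Theorem 1 (Model-free guarantee).** *For every video, every stationary background $M$ satisfies*
$$
f(M)\le\Theta f^*\le\rho^2f^* .\tag{5}
$$
*More generally, let $\theta\ge\Theta$, and let $N$ be any rank-1 matrix with $N\ge X/\theta$. Then*
$$
f(M)-f(N)\le\frac{\theta-1}{\theta+1}\,\|M-N\|_1 .\tag{6}
$$

*Proof.* If $\theta=1$, then $M=X$ by Proposition 2. Assume that $\theta>1$, and let $\mu=(\theta-1)/\log\theta\in[1,\theta]$.

*1) A scalar inequality.* We claim that if $0<x\le\theta$, $y\ge x/\theta$, and $s\in\psi(1-x)$, then
$$
|1-x|+\mu s\log y\le\theta\,|y-x| .\tag{7}
$$
The left side is affine in $s$. It therefore suffices to treat $s=1$ with $x\le1$, and $s=-1$ with $x\ge1$.

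Let $s=1$ and $x\le1$. If $y\le1$, then $\mu\log y\le\log y\le y-1$, so the left side is at most $y-x$. If $y>1$, it is at most $1-x+\mu(y-1)\le\mu(y-x)$.

Let $s=-1$ and $1\le x\le\theta$. Concavity of the logarithm on $[1,\theta]$ gives $x-1\le\mu\log x$. The left side is thus at most $\mu\log(x/y)$, which settles the case $y\ge x$. Otherwise $y/x\in[1/\theta,1]$, and convexity of $-\log$ on this interval gives
$$
\mu\log(x/y)\le\theta(1-y/x)\le\theta(x-y).
$$

*2) Clipping the data.* Let $\tilde X_{ij}$ be the projection of $X_{ij}$ onto the interval with endpoints $M_{ij}$ and $N_{ij}$. It lies between $X_{ij}$ and $M_{ij}$, and also between $X_{ij}$ and $N_{ij}$. Hence $\tilde X\le\theta M$ by Proposition 2, and $\tilde X\le\theta N$ by hypothesis. The matrix $\sigma$ of (2) still satisfies $\sigma_{ij}\in\psi(M_{ij}-\tilde X_{ij})$. The quantities $A=\|M-\tilde X\|_1$ and $B=\|N-\tilde X\|_1$ obey
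$$
A+B=\|M-N\|_1,\qquad A-B=f(M)-f(N).
$$

*3) Summation.* Apply (7) with $x=\tilde X_{ij}/M_{ij}$, $y=N_{ij}/M_{ij}$, and $s=\sigma_{ij}$. Multiply by $M_{ij}$ and sum over all entries. Since $\log(N/M)$ is additive, the logarithmic terms cancel by (3). We obtain $A\le\theta B$, which is equivalent to (6).

Finally, Proposition 2 permits the choice of $\theta=\Theta$ and an optimal $N$. Substituting $\|M-N\|_1\le f(M)+f(N)$ into (6) gives (5). ∎

The guarantee does not depend on the video's resolution, length, or content. We next show that it cannot be improved at any contrast.

**Proposition 3 (Sharpness).** *Let $0<a<b$, and let $n_1,n_2$ be positive integers with $n_2<n_1<\rho n_2$. There is a square video of order $n_1+n_2$, with values in $\{a,b\}$, that has a strict local minimum of cost at least $(n_1/n_2)^2f^*$, where $f^*>0$.*

*Proof.* Split the rows into groups of sizes $(n_1,n_2)$ and the columns into groups of sizes $(n_2,n_1)$. Define the block-constant matrices
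$$
X=\begin{bmatrix}a&b\\ b&a\end{bmatrix},\quad
M=\begin{bmatrix}a&a^2/b\\ b&a\end{bmatrix},\quad
N=\begin{bmatrix}a&b\\ a^2/b&a\end{bmatrix},\quad
\sigma=\begin{bmatrix}t&-1\\ -t^2&t\end{bmatrix},
$$
where $t=n_1/(\rho n_2)<1$. The matrix $X$ has rank two, so $f^*>0$. Both $M$ and $N$ have rank one, and
$$
f(M)=n_1^2(b-a^2/b),\qquad f(N)=n_2^2(b-a^2/b).
$$
The factors of $M$ are proportional to $u=(a,b)$ and $v=(b,a)$. Since $n_2bt=n_1a$, condition (2) holds.

Any nearby rank-1 matrix has entries $M'_{ij}=M_{ij}e^{z_{ij}}$ with $z$ small and additive. Let $\sum'$ run over the three blocks on which $M=X$. Then
$$
f(M')-f(M)\ge\sum\sigma_{ij}(M'_{ij}-M_{ij})+(1-t){\sum}'|M'_{ij}-M_{ij}| .
$$
The first sum is $O(\|z\|_1^2)$ by (3). The second is at least a positive constant times $\|z\|_1$, because an additive matrix is determined by these three blocks. Hence the factorization of $M$ with equal norms is a strict local minimum of (1). ∎

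Letting $n_1/n_2\uparrow\rho$ shows that the worst-case ratio is exactly $\rho^2$. Consequently, a shift $\Delta$ makes every local minimum of every 8-bit video $(1+\varepsilon)$-optimal **if and only if**
$$
\Delta\ge\frac{255}{\sqrt{1+\varepsilon}-1}.\tag{8}
$$

Inequality (6) also controls the recovered background when an approximate model is available. We illustrate this with the shift and the object-size bound of [6].

**Corollary 1 (Dense noise).** *Let $\rho\le1.051$, and let $L\in[a,b]^{m\times n}$ have rank one. Let the foreground set $F$ contain at most a fraction $1/49$ of each row and each column. Then every stationary background satisfies*
$$
\|M-L\|_1\le2.4\sum_{(i,j)\notin F}|X_{ij}-L_{ij}| .
$$

*Proof.* We use a standard level-set argument; see [13] for related conditions on $\ell_1$ fits of additive tables. Write $z_{ij}=\log(M_{ij}/L_{ij})=\xi_i-\eta_j$. For $\tau\in\mathbb R$, let $C_\tau$ consist of the entries for which exactly one of $\xi_i,\eta_j$ exceeds $\tau$.

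Let $s$ and $t$ be the fractions of rows and columns above $\tau$. After complementing both sets if necessary, $s+t\le1$. Then
$$
|C_\tau|=mn(s+t-2st)\ge\tfrac12mn(s+t),\qquad |F\cap C_\tau|\le\tfrac1{49}mn(s+t).
$$
Integration over $\tau$ gives $\sum_F|z_{ij}|\le\frac2{49}\|z\|_1$. The entries of $M$ and $L$ lie in $[a/\rho^2,b\rho^2]$, so the mean value theorem yields
$$
\sum_F|M_{ij}-L_{ij}|\le\tfrac2{49}\rho^5\|M-L\|_1\le0.053\,\|M-L\|_1 .
$$
By the triangle inequality,
$$
f(M)-f(L)\ge0.894\,\|M-L\|_1-2\sum_{(i,j)\notin F}|X_{ij}-L_{ij}| .
$$
By (6) with $\theta=1.051^2$, the left side is at most $0.05\|M-L\|_1$. The claim follows since $2/0.844<2.4$. ∎

### B. Hardness of Closing the Gap

As $\Delta\to\infty$, problem (1) approaches the $\ell_1$ fit of an additive matrix, which is a linear program. One might therefore expect a large shift to make exact optimization tractable. We show that the remaining nonlinear term, however small, still encodes Max-Cut.

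**Theorem 2 (Hardness at every shift).** *Fix rationals $0<a<b$. For square videos with values in $\{a,b\}$, deciding whether $f^*$ is at most a given rational is NP-hard. There is no fully polynomial-time approximation scheme for $f^*$ unless $\mathrm P=\mathrm{NP}$. NP-hardness also holds for $n\times n$ videos with values in $\{\Delta,\Delta+1\}$, where $\Delta=\Delta(n)\ge1$ is any rational computable in time polynomial in $n$.*

The proof uses the link between Max-Cut and cut norms [14], together with Hadamard blocks in the spirit of [7], [15]. The additional difficulty here is that every error must be of second order in $b-a$.

*Proof.* Rescale so that $a=1$, and put $d=\sqrt b-1$. Fix an upper bound $b_0\ge b$, taking $b_0=2$ for the last assertion. All implied constants depend only on $b_0$.

Take a graph with $r$ vertices, Laplacian $A$, and maximum cut size $K$. The matrix $A$ is positive semidefinite and annihilates constants, and the maximum of $x^\top Ax$ over $[0,1]^r$ is $K$. By Cauchy–Schwarz,
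$$
x^\top Ay\le K\,(\max x-\min x)(\max y-\min y)\quad\text{for all }x,y.\tag{9}
$$

*1) The video.* Let $c=c(b_0)>0$ be sufficiently small. Choose a negative power of two $\gamma\in(c/(2r^2),c/r^2]$, and set
$$
\varepsilon=\gamma^3,\qquad Q=\gamma^{-12},\qquad n=rQ^2.
$$
For each pair of vertices $s,t$, choose a function $\varphi_{st}:\mathbb F_Q\to\{\pm1\}$ with mean $\varepsilon A_{st}$. This is possible because $Q(1+\varepsilon A_{st})/2$ is an integer between $0$ and $Q$. Index rows and columns by $\{1,\dots,r\}\times\mathbb F_Q^2$, and define
$$
S_{(s,x_1,x_2),(t,y_1,y_2)}=\varphi_{st}(x_1y_1+x_2+y_2).
$$
Let $X_{ij}=b$ where $S_{ij}=1$, and $X_{ij}=1$ elsewhere. This construction takes time polynomial in $r$.

Expanding in the additive characters $\chi$ of $\mathbb F_Q$, block $(s,t)$ of $S$ equals
$$
\sum_\chi\hat\varphi_{st}(\chi)\,H_\chi\otimes\chi\chi^\top,\qquad H_\chi=\big(\chi(x_1y_1)\big)_{x_1,y_1},\qquad|\hat\varphi_{st}(\chi)|\le1 .
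$$
For nontrivial $\chi$ we have $H_\chi H_\chi^\top=QI$. The matrices $\chi\chi^\top/Q$ are mutually orthogonal projections. Hence, with $J$ the all-ones matrix of order $Q^2$,
$$
S=\varepsilon A\otimes J+E,\qquad\|E\|_{\mathrm{op}}\le rQ^{3/2}=\varepsilon^2n,\tag{10}
$$
where $E$ and $E^\top$ annihilate block-constant vectors. In particular, all row and column sums of $S$ vanish. It follows that
$$
f(uv^\top)=\tfrac12(b-1)n^2-u^\top Sv+P,
$$
where
$$
P=2\sum_{S_{ij}=1}(u_iv_j-b)_++2\sum_{S_{ij}=-1}(1-u_iv_j)_+ .
$$
Let $\Gamma=\frac12(b-1)n^2-f^*$. We will prove that
$$
K\le\frac{\Gamma}{\varepsilon Q^4d^2}\le K+O(\gamma r^2).\tag{11}
$$

*2) The lower bound.* Let $u=v$ equal $\sqrt b$ on the blocks of one side of a maximum cut and $1$ on the other blocks. Then $P=0$ and $u^\top Sv=\varepsilon Q^4d^2K$.

*3) The upper bound.* Let $uv^\top$ be optimal, with the factors rescaled so that $u_1=1$. Its entries lie in $[b^{-2},b^3]$ by Proposition 2. Thus every entry of $u$ and $v$ is $1+O(d)$. Let $\bar u,\bar v\in\mathbb R^r$ be the block averages. Since constant vectors are annihilated, (10) gives
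$$
u^\top Sv=\varepsilon Q^4\,\bar u^\top A\bar v+O(\varepsilon^2n^2d^2)=O(\varepsilon n^2d^2).\tag{12}
$$
Here we used that each row of $A$ has absolute sum at most $2r$. Since $\Gamma=u^\top Sv-P\ge0$, we also have $P=O(\varepsilon n^2d^2)$.

By (10), the sum of $S$ over any $\gamma n\times\gamma n$ submatrix has absolute value at most $(\varepsilon r+\gamma^5)\gamma^2n^2\le\gamma^2n^2/2$. Each sign therefore occupies at least a quarter of every such submatrix.

Let $u_+$ and $u_-$ be the $\gamma n$-th largest and $\gamma n$-th smallest entries of $u$, and define $v_\pm$ likewise. Apply the bound on $P$ to the submatrix indexed by the largest entries of both factors, and then to the one indexed by the smallest. This gives
$$
u_+v_+\le b+O(\gamma d^2),\qquad u_-v_-\ge1-O(\gamma d^2).
$$
By the arithmetic–geometric mean inequality,
$$
(u_+-u_-)(v_+-v_-)\le\big(\sqrt{u_+v_+}-\sqrt{u_-v_-}\big)^2\le d^2(1+O(\gamma)).
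$$

Now clip $u$ to $[u_-,u_+]$ and $v$ to $[v_-,v_+]$. At most $2\gamma n$ entries of each factor change, each by $O(d)$. The vectors of block averages therefore change by $O(\gamma rd)$ in $\ell_1$ norm, and $\bar u^\top A\bar v$ changes by $O(\gamma r^2d^2)$. Applying (9) to the clipped averages and using $K\le r^2$, we obtain
$$
\bar u^\top A\bar v\le d^2\big(K+O(\gamma r^2)\big).
$$
Together with (12) and $\Gamma\le u^\top Sv$, this proves (11).

For small $c$, the error term in (11) is below $1/4$. Any estimate of $f^*$ with error at most $\varepsilon Q^4d^2/8$ then determines $K$, which proves both NP-hardness assertions. For fixed $b$, the bound $f^*\le(b-1)n^2/2$ shows that a relative error of order $r^{-8}$ suffices. This excludes a fully polynomial-time approximation scheme. ∎

Theorem 2 extends the hardness result of [8] from gray levels $\{0,1\}$ to all positive pairs, and to contrasts exponentially close to one.

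## V. Conditions for Uniqueness

We now let $p>1$ and write $q=p-1$. Define the *critical contrast* $\rho^*(p)$ as the supremum of all $\rho$ such that every video of contrast $\rho$, of any dimensions, has exactly one stationary background. The Perron–Frobenius theorem gives $\rho^*(2)=\infty$.

Along the path with entries $M_{ij}e^{\tau z_{ij}}$, where $z$ is additive, the second derivative of $f_p$ at $\tau=0$ is
$$
p\sum_{i,j}|M_{ij}-X_{ij}|^{p-2}M_{ij}\,(pM_{ij}-X_{ij})\,z_{ij}^2 .\tag{13}
$$
For $p<2$, the coefficient of an exactly fitted entry is understood to be $+\infty$.

### A. Necessary Conditions for Uniqueness

**Proposition 4 (Competing backgrounds).** *(i) Fix $\varepsilon\in(0,1)$. For all $p$ sufficiently close to $1$, some video of contrast $1+(1+\varepsilon)q$ has more than one optimal background.*

*(ii) If $p>2$ and $\rho>\sqrt p$, some video of contrast $\rho$ has a nonoptimal stationary background.*

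*Proof.* (i) For $\eta\in[\varepsilon/8,\varepsilon/4]$, define $\omega\in(0,1)$ by
$$
(1+\omega)\eta^q=(1-\omega)(1-\eta)^q .
$$
Then $\omega\to0$ uniformly in $\eta$ as $q\to0$. Choose $\eta$ so that $\omega$ is rational.

Let $X$ consist of four square blocks of equal size. The off-diagonal blocks equal $a$. The diagonal blocks are copies of a circulant matrix in which a fraction $\omega$ of each row equals $a$ and the rest equals $b$. The symmetries of $X$ act transitively on rows and on columns. A unique optimal background would therefore have equal row sums and equal column sums, and so would be constant. By (2), its value would be $a+\eta(b-a)$.

Let $z$ equal $1$ and $-1$ on the two diagonal blocks and $0$ elsewhere. This matrix is additive. At the constant background, (13) is a positive multiple of
$$
\Big(\frac1{1+\varepsilon}+q\eta\Big)\Big(\frac{1+\omega}{1-\eta}+\frac\omega\eta\Big)-1 .
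$$
This is negative for small $q$, because $(1+\varepsilon)(1-\varepsilon/4)>1$. The constant background is therefore not optimal.

(ii) Fix $x\in(1/\rho,1/\sqrt p)$. With row and column groups of sizes $(1,1,k,k)$, let
$$
X=\begin{bmatrix}1&1&x-s&x\\ 1&1&x&x-s\\ x-s&x&1&1+t\\ x&x-s&1+t&1\end{bmatrix},\qquad u=v=(x,x,1,1),
$$
where $ks^q=2x(1-x^2)^q$ and $kt^q=xs^q$. These two equations are exactly (2). As $k\to\infty$ we have $s,t\to0$, so the contrast is eventually below $\rho$.

Take $z_{ij}=\xi_i-\eta_j$ with $\xi=(1,0,0,1)$ and $\eta=(0,1,1,0)$. Only the entries $(1,1)$ and $(2,2)$ have both $z_{ij}\ne0$ and a nonzero residual. Since $p>2$, expression (13) has the sign of $px^2-1<0$. ∎

### B. Sufficient Conditions for Uniqueness

**Proposition 5 (Hidden convexity).** *If $p>1$ and $\Theta\le p$, there is exactly one stationary background. In particular, this holds whenever $\rho\le\sqrt p$.*

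*Proof.* The function $s\mapsto|e^s-X_{ij}|^p$ is continuously differentiable, and by (13) it is strictly convex on the interval where $e^s\ge X_{ij}/p$. Thus $f_p$ is strictly convex as a function of the additive matrix $\log M$, on the convex set where $M\ge X/p$. Proposition 2 places every stationary background in this set. ∎

For $p>2$, this matches Proposition 4. For $p$ near $1$, it demands about twice the shift that Proposition 4 shows to be necessary. Closing this gap requires handling entries at which the loss is locally concave.

**Theorem 3 (Critical contrast).** *For every $p>2$, $\rho^*(p)=\sqrt p$. As $p\downarrow1$,*
$$
\rho^*(p)=1+(1+o(1))(p-1).
$$

*Proof.* By Propositions 4 and 5, it remains to prove uniqueness when $\log\rho\le(1-\varepsilon)q$, where $\varepsilon\in(0,1)$ is fixed and $q$ is small. Below, $o(1)$ tends to zero with $q$, uniformly over videos and their stationary backgrounds. We first show that (13) is positive definite at every stationary background $M=uv^\top$.

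*1) Normalization.* Let $\alpha_i\propto u_i^p$ and $\beta_j\propto v_j^p$ be probability weights, and set
$$
y_{ij}=\frac{\log(M_{ij}/X_{ij})}{(1-\varepsilon)q},\qquad
e_{ij}=\frac{1-X_{ij}/M_{ij}}q=(1-\varepsilon+o(1))\,y_{ij}.
$$
Proposition 2, inequality (4), and its counterpart for columns give
$$
|y_{ij}|,\ \ |y_{il}-y_{ij}|,\ \ |y_{kj}-y_{ij}|,\ \ |y_{ij}+y_{kl}-y_{il}-y_{kj}|\ \le2 .\tag{14}
$$
Condition (2) becomes
$$
\sum_j\beta_j\psi(e_{ij})=0,\qquad\sum_i\alpha_i\psi(e_{ij})=0.\tag{15}
$$
Expression (13) is a positive multiple of $\sum\alpha_i\beta_jc_{ij}z_{ij}^2$, where $c_{ij}=|e_{ij}|^{q-1}+\psi(e_{ij})$.

Define
$$
w(t)=\begin{cases}1/|t|-1,&t<-1/2,\\ 1,&-1/2\le t<0,\\ 1+1/\max\{t,1/4\},&t\ge0.\end{cases}
$$
Then $w\le5$, and $w(t)\le1/|t|+\operatorname{sign}t$ for $t\ne0$. If $|y_{ij}|\le1/8$, then $c_{ij}\ge7-o(1)$. Otherwise, since $|y_{ij}|\le2$,
$$
c_{ij}=\frac1{(1-\varepsilon)|y_{ij}|}+\operatorname{sign}y_{ij}+o(1)\ge w(y_{ij})+\frac\varepsilon2-o(1).
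$$
The function $w$ is uniformly continuous away from zero. Hence there is a constant $\delta=\delta(\varepsilon)\in(0,1/16)$ such that, for all small $q$,
$$
c_{ij}\ge w(t_{ij})+\varepsilon/4,\qquad\text{where }t_{ij}=y_{ij}+\delta .\tag{16}
$$

*2) Locating the negative coefficients.* We have $\psi(e_{ij})\le1+o(1)$ everywhere, and $\psi(e_{ij})=-1+o(1)$ wherever $t_{ij}<0$. By (15), in each row and each column, the entries with $t_{ij}<0$ have weight at most $\nu$, for some $\nu\ge1/2$ with $\nu=1/2+o(1)$.

Call an entry *bad* if $t_{ij}<-1$. These are exactly the entries with $w(t_{ij})<0$. Let $j_0$ minimize $v_j$. If $(i,j)$ is bad, then $M_{ij_0}\le M_{ij}$ and $X_{ij_0}\ge X_{ij}/\rho$, so $t_{ij_0}\le t_{ij}+1<0$. Thus the rows containing a bad entry have total weight at most $\nu$. The same holds for columns.

*3) Compensating one bad entry.* We use the path comparison method for quadratic forms [16]. On $[-1,\infty)$, write $w=w_0+2w_1$ with $w_0=\min\{w,1\}$. Both parts are nonnegative, and $1/w_1(t)=2\max\{t,1/4\}$ for $t\ge0$.

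Fix a bad entry $(i,j)$ and let $h=2+t_{ij}\in[0,1)$. Take any $k,l$ with $t_{il}\ge0$ and $t_{kj}\ge0$. By (14),
$$
t_{il}\le h,\qquad t_{kj}\le h,\qquad t_{kl}\ge t_{il}+t_{kj}-h>-1 .
$$
We claim that
$$
\frac1{w_1(t_{il})}+\frac1{w_1(t_{kj})}+\frac1{w_0(t_{kl})}\le1+\frac1{1-h}=\frac1{|w(t_{ij})|}.
$$
If $t_{kl}\ge-1/2$, the left side is at most $1+\max\{4h,1\}$, and the claim follows from $4h(1-h)\le1$. If $t_{kl}<-1/2$, then $t_{il}+t_{kj}<1/2$ and $|t_{kl}|\le h$. The left side is then at most $2+h/(1-h)$, which equals the right side.

For additive $z$ we have $z_{ij}=z_{il}+z_{kj}-z_{kl}$. Cauchy–Schwarz now gives
$$
|w(t_{ij})|\,z_{ij}^2\le w_1(t_{il})z_{il}^2+w_1(t_{kj})z_{kj}^2+w_0(t_{kl})z_{kl}^2 .\tag{17}
$$

*4) Summing over bad entries.* Average (17) over the admissible $k$ and $l$, with weights proportional to $\alpha_k\beta_l$. Each of the two admissible sets has weight at least $1-\nu$. Then multiply by $\alpha_i\beta_j$ and sum over all bad entries.

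Put $\kappa=\nu/(1-\nu)\ge1$. By step 2, each entry receives at most $\kappa$ times its own weight from each of the first two terms of (17), and at most $\kappa^2$ times its own weight from the third. Therefore
$$
\sum_{\text{bad}}\alpha_i\beta_j|w(t_{ij})|z_{ij}^2\le\kappa^2\sum_{\text{not bad}}\alpha_i\beta_jw(t_{ij})z_{ij}^2 .
$$
Since $\kappa=1+o(1)$ and $|w|\le1/2$ on bad entries,
$$
\sum\alpha_i\beta_jw(t_{ij})z_{ij}^2\ge-o(1)\sum\alpha_i\beta_jz_{ij}^2 .\tag{18}
$$

Each function $s\mapsto|e^s-X_{ij}|^p$ has a locally absolutely continuous derivative, and its second derivative is continuous as a map into $(-\infty,+\infty]$. Hence, keeping the normalization and the values $t_{ij}$ fixed, (16) persists near $M$ with $\varepsilon/8$ in place of $\varepsilon/4$. By (18), $f_p$ is strictly convex in logarithmic coordinates near $M$ when $q$ is small. Every stationary background is therefore isolated and is a strict local minimum.

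*5) Uniqueness.* Consider the compact convex set
$$
\mathcal V=\Big\{v>0:\ \sum_jv_j=1,\ v_j\le\rho v_l\text{ for all }j,l\Big\}.
$$
Let $V(u)$ be the counterpart of $U(v)$ for columns, and let $T(v)$ be $V(U(v))$ normalized to sum to one. By the column version of (4), $T$ maps $\mathcal V$ into itself, and it is continuous.

The stationary backgrounds correspond bijectively to $Z=\{v\in\mathcal V:V(U(v))=v\}$. The continuous function $g(v)=f_p(U(v)v^\top)$ satisfies $g(T(v))\le g(v)$, with equality only on $Z$. Thus every limit point of every orbit of $T$ lies in $Z$.

Fix $v^*\in Z$. By step 4, there is a closed ball $B$ about $v^*$ in $\mathcal V$ that contains no other point of $Z$, and on which $v^*$ uniquely minimizes $g$. Choose a smaller open ball $B'$ about $v^*$ with $T(B')\subseteq B$. The set
$$
\Big\{v\in B:\ g(v)<\inf_{B\setminus B'}g\Big\}
$$
is a neighborhood of $v^*$ that is invariant under $T$. All orbits entering it converge to $v^*$. The basins of attraction of the points of $Z$ are therefore nonempty, open, and disjoint, and they cover $\mathcal V$. Since $\mathcal V$ is connected, $Z$ is a single point. ∎

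In terms of the shift, the threshold $255/(\rho^*(p)-1)$ equals $(255+o(1))/(p-1)$ as $p\downarrow1$. Step 5 also shows that whenever the stationary background is unique, exact alternating minimization converges to it from every positive starting point.

## VI. Numerical Example

We evaluate the results at the shift $\Delta=5000$ used in [6], for which $\rho=1.051$. All values below come from the preceding formulas rather than from simulation.

Theorem 1 bounds the cost of every stationary background of every 8-bit video by $1.104601f^*$. Proposition 3, with $n_1=21$ and $n_2=20$, gives a black-and-white video with $41$ pixels and $41$ frames. It has a strict local minimum of cost approximately $219{,}453$ and a feasible point of cost approximately $199{,}050$. The ratio is exactly $441/400=1.1025$, so even a very small video nearly attains the bound.

By (8), the smallest integer shift that guarantees a gap of at most $1\%$ is $51{,}128$. Alternatively, one may keep $\Delta=5000$ and raise the exponent of the loss to $p=1.105$. Proposition 5 then makes the landscape benign for every video.

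## VII. Conclusions

We have determined what a brightness shift guarantees for nonconvex video segmentation without a data model. Under the $\ell_1$ loss, the worst-case ratio of a local minimum to the global minimum is exactly the square of the contrast, and exact optimization is NP-hard at every contrast above one. Under any $\ell_p$ loss with $p>1$, a finite shift makes the landscape benign for all videos. The critical contrast for a unique stationary background is determined exactly for $p>2$ and to first order as $p\downarrow1$. We have not determined its exact value for a fixed $p\in(1,2)$.
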